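# How Fast Semantic Leakage Can Decay on Rayleigh Fading Wiretap Channels with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kubischta, Pavlicek and Karmakar use universal hashing to turn an error correcting code (ECC) of rate $R_{\mathcal C}$ into a wiretap code of any rate below $R_{\mathcal C}-C_E$, where $C_E$ is the eavesdropper's capacity. Under independent fading, its semantic leakage decays exponentially in the block length $n$. We determine how far this extends to Rayleigh fading with memory. Suppose the eavesdropper's gain is a stationary Rayleigh process that she knows and the transmitter does not. Let $\lambda_n$ be the largest eigenvalue of its $n\times n$ covariance matrix, and put $d_n=n/\lambda_n$. We prove that *every* reliable code of positive rate leaks at least $\exp(-O(d_n))$. At every rate below $R_{\mathcal C}-C_E$, the hashing scheme with *any* ECC leaks at most $O(n)\exp(-\Omega(d_n))$. At these rates, exponential decay is therefore possible if and only if the Doppler spectrum has a bounded density. The standard Clarke–Jakes spectrum does not, and its optimal leakage is $\exp(-\Theta(\sqrt n))$.

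We also find the leading constant near the secrecy capacity, for a class of power-law spectra that includes Clarke's. Here the transmitter has no channel state information, and the intended receiver's Rayleigh fading has the same spectrum and a larger mean gain. At a gap $\Delta$ from the secrecy capacity, the best exponent over all codes, on the scale $d_n$, is $\Delta/\kappa+o(\Delta)$. The constant $\kappa$ is the derivative of $C_E$ with respect to the logarithm of the signal to noise ratio. The hashing scheme attains this value.

## I. Introduction

The security of a wiretap code is proved within a channel model. The secrecy rate reflects the typical behavior of the model, whereas a very small leakage bound also depends on its rare events. Two fading models with the same ergodic capacities can therefore support very different levels of security.

Kubischta, Pavlicek and Karmakar [1] place a hash function in front of an arbitrary ECC and obtain exponentially small semantic leakage on fast fading channels. Their fading coefficients are independent from symbol to symbol. Those of a mobile channel are correlated. We ask which correlations preserve the exponential guarantee, and whether a better code can restore it when it is lost.

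### A. Background – Security Metrics

Bellare, Tessaro and Vardy [2] express semantic security both through the mutual information under the worst message distribution and through the advantage in distinguishing two messages. The first is called the semantic leakage in [1], and its exponential decay is called *exceptional* security. We bound both quantities from both sides. Our lower bounds on mutual information already hold for a uniform message, so they apply to strong secrecy as well.

### B. Background – Fading Channels

A stationary Rayleigh process is specified by its Doppler spectrum. The standard choice is that of Clarke and Jakes [3], [4], which describes motion through isotropic scattering in a plane. Its density is infinite at the maximum Doppler shift.

As in [1], we distinguish three levels of channel state information at the transmitter (CSIT). With **No-CSIT** the transmitter knows only the statistics of the gains. With **partial CSIT** it also knows the intended receiver's gains. With **full CSIT** it knows the eavesdropper's gains too.

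### C. Related Work

Modular wiretap codes based on hashing were developed in [2] and [5]–[8]. For memoryless channels, achievable secrecy exponents appear in [5], [9], and exact exponents of random code ensembles appear in [10]. These results concern particular constructions, whereas our lower bound applies to all codes.

For stationary ergodic fading, Liang, Poor and Shamai [11] found the weak secrecy capacity with full CSIT, and Bloch and Laneman [12] treated secrecy in variational distance. The closest work on fading with memory is that of Luzzi, Vehkalahti and Ling [13]. They obtain semantic security within a constant gap of the difference of the two capacities, assuming that the eavesdropper's empirical capacity deviates from its mean with probability $o(1/n)$. They note that ergodicity alone does not suffice for their approach. To our knowledge, the optimal decay of the leakage under a given Doppler spectrum has not been determined before.

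The probabilistic mechanism is known in other settings. Strongly correlated Gaussian fields have subexponential large deviations caused by shifts of the mean [14]; see also [15]. Such problems are often handled by a Cameron–Martin shift together with a splitting of the field into short-range and long-range parts, as in [16]. We borrow both tools. Here one shift must work against every code, and the concentration estimate must be uniform over all codewords.

### D. Summary of Results

- *All codes.* With No-CSIT or partial CSIT, every reliable code of positive rate leaks at least $\exp(-O(d_n))$. With full CSIT, the same bound holds for the sum of the leakage and the error probability (Theorem 1).
- *Any ECC.* At rates below $R_{\mathcal C}-C_E$, the scheme of [1] has advantage at most $5\exp(-\Omega(d_n))$ (Theorem 2). Both theorems are nonasymptotic, and their constants do not depend on the spectrum.
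- *Exceptional security.* At these rates, with No-CSIT or partial CSIT, exponential decay is possible exactly for bounded spectral densities. Under Clarke fading the optimum is $\exp(-\Theta(\sqrt n))$ (Corollaries 1 and 2).
- *The leading constant.* For No-CSIT channels whose two links share a power-law spectrum, the scheme of [1] has the best exponent of all codes to first order in the gap from the secrecy capacity (Theorem 3).

### E. Outline

Section II fixes the model and Section III recalls the coding scheme. Section IV gives the general leakage bounds. Section V treats Clarke fading and the leading constant. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation and Conventions

Logarithms are natural and rates are in nats. We write $I(A\wedge B)$ for mutual information, $\mathrm{TV}$ for total variation distance, and $\preceq$ for the positive semidefinite order. For $v\in\mathbb C^n$, let $\langle v\rangle_p=n^{-1/p}\|v\|_p$.

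Throughout, $W\sim\mathcal{CN}(0,1)$ and $\Xi\sim\mathcal{CN}(0,I_n)$. We use the standard fact that $|W+v|$ is stochastically at least $|W|$ for every $v\in\mathbb C$.

**Fact 1** ([17, Theorem 5.6]). *If $f:\mathbb C^n\to\mathbb R$ is $L$-Lipschitz, then $\mathbb P[f(\Xi)\ge\mathbb Ef(\Xi)+t]\le e^{-t^2/L^2}$ for $t\ge0$.*

### B. Channels

The intended receiver Bob and the eavesdropper Eve observe
$$Y_j=G_jX_j+N_j,\qquad Z_j=H_jX_j+U_j,\qquad 1\le j\le n.$$
Every transmitted vector satisfies $\|X^n\|_2^2\le nP$. The processes $G,H,N,U$ are independent, and the noises are i.i.d. $\mathcal{CN}(0,1)$. Bob's fading is arbitrary subject to $\mathbb E|G_j|^2\le\Gamma$.

Eve's fading is stationary, circularly symmetric and Gaussian, with
$$r_j=\mathbb E[H_{i+j}\overline{H_i}]=\int e^{\mathrm ij\theta}\,\mu(d\theta).$$
The **Doppler spectrum** $\mu$ is a probability measure on $\mathbb R/2\pi\mathbb Z$. We put $C_E=\mathbb E\ln(1+P|W|^2)$.

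### C. Wiretap Codes

A code has a message set $\mathcal M$, with $k=\ln|\mathcal M|$, and may use a public seed $S$. The message $M$, the seed and the channel are independent. The encoder is an arbitrary stochastic map of $(M,S)$. It also sees all of $G^n$ under partial CSIT, and all of $(G^n,H^n)$ under full CSIT.

Bob decodes from $(Y^n,G^n,S)$, and under full CSIT he also knows $H^n$. Let $P_e$ be his error probability for the worst message, averaged over all other randomness. Eve sees $O=(Z^n,G^n,H^n,S)$. The **semantic leakage** and the **advantage** are
$$\mathsf L=\max_{P_M}I(M\wedge O),\qquad \mathsf A=\max_{m_0,m_1}\mathrm{TV}(P_{O|m_0},P_{O|m_1}).$$

**Fact 2.** *Let $\tau=\mathrm{TV}(P_{MO},P_MP_O)$. Then $\tau\le\mathsf A$, and for every $\delta\in[\tau,1]$,*
$$I(M\wedge O)\le\tau k+\ln2,\qquad I(M\wedge O)\le\delta\big(k+\ln(e/\delta)\big).$$

*Proof.* The bound $\tau\le\mathsf A$ follows from convexity. Couple $P_M$ and $P_{M|O=o}$ maximally, apply Fano's inequality, and average over $o$. This gives $I(M\wedge O)\le\tau k+h_2(\tau)$, where the binary entropy $h_2(\tau)$ is at most $\min\{\ln2,\tau\ln(e/\tau)\}$. ∎

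**Fact 3** (cf. [11], [18]). *Fix the gains $g,h\in\mathbb C^n$ and let $P_j=\mathbb E|X_j|^2$. Then*
$$I(M\wedge Y^n,S)-I(M\wedge Z^n,S)\le\Sigma(g,h):=\sum_{j=1}^n\left[\ln\frac{1+P_j|g_j|^2}{1+P_j|h_j|^2}\right]^+ .$$

*Proof.* Let $\tilde Y^n$ be the output for the gains $\max\{|g_j|,|h_j|\}$. Both $Y^n$ and $Z^n$ can be realized as coordinatewise degradations of $\tilde Y^n$. The left side is thus at most
$$I(M\wedge\tilde Y^n|Z^n,S)\le\sum_jI(X_j\wedge\tilde Y_j|Z_j).$$
A Gaussian input maximizes each term [18]. ∎

### D. Effective Diversity

Let $K_n=(r_{i-j})_{1\le i,j\le n}$ have largest eigenvalue $\lambda_n$. We call
$$d_n=n/\lambda_n\in[1,n]$$
the **effective diversity**. For independent fading, $d_n=n$. In general it can be read off the spectrum. Let $\beta_n$ be the largest $\mu$-mass of a closed arc of length $1/n$.

**Lemma 1.** *We have $\frac34\beta_n\le1/d_n\le20\beta_n$. Moreover, some $v\in\mathbb C^n$ satisfies $|v_j|^2\ge\frac34$ for all $j$ and $vv^*\preceq20\,d_nK_n$.*

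*Proof.* See Appendix A.

It follows that $d_n\to\infty$ if and only if $\mu$ has no atoms. Likewise, the nondecreasing sequence $\lambda_n$ is bounded if and only if $\mu$ has a bounded density. Otherwise $d_n=o(n)$.

## III. The Wiretap Coding Scheme

We use the explicit scheme of [1]. Take any ECC whose $2^l$ codewords satisfy the power constraint, and index them by pseudo-messages $m'\in GF(2^l)$. The seed is a uniform pair $(s_1,s_2)\in GF(2^l)^2$ with $s_1\ne0$. To send $m\in\{0,1\}^{l-b}$, the transmitter draws $\varrho$ uniformly from $\{0,1\}^b$ and sends the codeword with index
$$m'=s_1^{-1}\big((m\|\varrho)+s_2\big).$$
Bob decodes $m'$ and keeps the first $l-b$ bits of $s_1m'+s_2$.

Call this scheme $\mathcal W$. It uses no CSIT, and its error probability is at most that of the ECC. Its rate is $R_{\mathcal C}-\xi$, where $R_{\mathcal C}=(l/n)\ln2$ and $\xi=(b/n)\ln2$.

The next lemma is a standard form of leftover hashing (cf. [6]–[8]). We prove it directly for this family, so that nothing below relies on the general leakage bound of [1].

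**Lemma 2.** *Let $\omega(o|m')$ be the density of Eve's observation, seed excluded, given the pseudo-message. Suppose that $q$ is a probability density and that, for every $m'$, the event $\omega(o|m')>e^\zeta q(o)$ has probability at most $\epsilon$ under $\omega(\cdot|m')$. Then $\mathcal W$ satisfies*
$$\mathsf A\le2\epsilon+e^{(\zeta-n\xi)/2}.$$

*Proof.* See Appendix A.

## IV. Semantic Leakage Bounds

### A. A Lower Bound for All Codes

The part of Eve's fading that lies in a frequency band of width $1/n$ behaves like a single tone over the block. Its variance can be as large as $\beta_n$. With probability $\exp(-O(1/\beta_n))$, this tone is strong enough to make her channel better than Bob's on almost every symbol. The following theorem makes this precise.

**Theorem 1.** *Let $\mu$ be arbitrary and let $R>0$. Consider any code with $k\ge\max\{nR,6\}$, and put*
$$\varepsilon_n=\tfrac1{16}\exp\!\big(-2^{14}\,\Gamma R^{-2}\,d_n\big).$$

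1. *With No-CSIT or partial CSIT, if $P_e\le\frac14$ then $\min\{\mathsf A,\mathsf L/k\}\ge\varepsilon_n$.*
2. *With full CSIT, $P_e+\min\{\mathsf A,\mathsf L/k\}\ge\varepsilon_n$.*

*Both parts remain true if $\mathsf L$ is replaced by $I(M\wedge O)$ for uniform $M$.*

*Proof.* See Appendix B.

### B. An Upper Bound for Every ECC

**Theorem 2.** *For all $P,\Delta>0$ there is $c=c(P,\Delta)>0$ such that the following holds for every $\mu$, every $n$ and every ECC. If $\xi\ge C_E+\Delta$, then $\mathcal W$ satisfies*
$$\mathsf A\le5e^{-cd_n},\qquad\mathsf L\le5(k+n)e^{-cd_n}.$$

*Proof.* See Appendix C.

No peak constraint is imposed. A codeword may put all of its energy into one symbol, or may match its power profile to the correlations of the fading.

### C. The Optimal Order of Decay

Suppose that Bob's channel admits ECCs with vanishing error probability and rate tending to $R_{\mathcal C}>C_E$. Fix $0<R<R_{\mathcal C}-C_E$ and assume No-CSIT or partial CSIT. Let $\mathsf A_n^*$ and $\mathsf L_n^*$ be the infima of $\mathsf A$ and $\mathsf L$ over all codes with $k\ge nR$ and $P_e\le\frac14$.

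**Corollary 1.** *In this setting:*

1. *If $\mu$ has no atoms, then $\mathsf A_n^*=\exp(-\Theta(d_n))$.*
2. *If $d_n/\ln n\to\infty$, then $\mathsf L_n^*=\exp(-\Theta(d_n))$. If $d_n/\ln n\to0$, then $\mathsf L_n^*\to\infty$.*
3. *$\mathsf L_n^*$ decays exponentially in $n$ if and only if $\mu$ has a bounded density.*

*The scheme $\mathcal W$ attains all of the upper bounds, with $P_e\to0$.*

*Proof.* Apply Theorem 2 with $\lceil nR/\ln2\rceil$ message bits. Combine it with Theorem 1 and the observations following Lemma 1. ∎

For independent Rayleigh fading, the exponential order obtained in [1] is thus the best possible. Part 3 identifies all Doppler spectra to which it extends.

## V. Applications – Clarke Fading

### A. A Square-Root Law

Clarke's spectrum with maximum Doppler shift $\theta_D\in(0,\pi)$ is the law of $\theta_D\cos\vartheta$, where $\vartheta$ is a uniform angle. Its covariance is $r_j=J_0(\theta_Dj)=O(|j|^{-1/2})$.

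**Corollary 2.** *For Clarke's spectrum and $n\theta_D\ge1$, the effective diversity is within absolute constant factors of $\sqrt{n\theta_D}$. In the setting of Corollary 1, both $\mathsf A_n^*$ and $\mathsf L_n^*$ are $\exp(-\Theta(\sqrt n))$.*

*Proof.* The density $\pi^{-1}(\theta_D^2-\theta^2)^{-1/2}$ is convex on its support. A real interval of length $1/n$ therefore has the most mass at an end of the support, where its mass is
$$\pi^{-1}\arccos\big(1-1/(n\theta_D)\big)=\Theta\big((n\theta_D)^{-1/2}\big).$$
An arc of the circle has at most twice this mass. Now use Lemma 1 and Corollary 1. ∎

The number of coherence times in a block is proportional to $n\theta_D$. A flat spectrum on $[-\theta_D,\theta_D]$ has $d_n=\Theta(n\theta_D)$, so the square root is caused by the singularities at the band edges.

*Remark.* Theorem 1 covers interleaved codes. Suppose further that the $n$ symbols occupy fixed slots in a longer window of length $n'$. Idle slots contribute nothing to $\Sigma$, so the same proof gives the bound with $d_{n'}$ in place of $d_n$. Under Clarke fading, leakage $e^{-\Omega(n)}$ at a positive rate per active symbol therefore requires $n'=\Omega(n^2)$, with No-CSIT or partial CSIT.

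### B. The Leading Constant

For the rest of this section, assume No-CSIT and let $G$ be an independent copy of $\alpha H$ with $\alpha>1$. This models a moving transmitter whose two links have the same Doppler spectrum. Put
$$C_T=\mathbb E\ln(1+\alpha^2P|W|^2),\qquad C_s=C_T-C_E,\qquad \kappa=\mathbb E\frac{P|W|^2}{1+P|W|^2}=P\frac{dC_E}{dP}.$$

An unbounded spectral density does not prevent exponential reliability.

**Lemma 3.** *If $\mu$ is absolutely continuous and $R_{\mathcal C}<C_T$, there are ECCs of rate at least $R_{\mathcal C}$ with maximum error probability $e^{-\Omega(n)}$.*

*Proof.* See Appendix D.

We call $\mu$ a **power-law spectrum** of order $a\in(0,1)$ if it is absolutely continuous, $|r_j|=O(|j|^{-a})$, and $d_n=O(n^a)$. Clarke's spectrum is one, with $a=\frac12$.

**Theorem 3.** *In this setting, let $\mu$ be a power-law spectrum of order $a$, and fix $p$ with $2<p<\min\{4,2/a\}$. There are $B,\Delta_0>0$ such that the following hold for $0<\Delta<\Delta_0$ and $R=C_s-\Delta$.*

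1. *Every sequence of codes with $k\ge nR$ and $P_e\to0$ satisfies, for all large $n$,*
$$\min\{\mathsf A,\mathsf L\}\ge\exp\Big(-\big(\Delta/\kappa+B\Delta^{p/2}\big)d_n\Big).$$
2. *With any ECCs of rate at least $C_T-\Delta^2$ and with $\lceil nR/\ln2\rceil$ message bits, $\mathcal W$ satisfies, for all large $n$,*
$$\max\{\mathsf A,\mathsf L\}\le\exp\Big(-\big(\Delta/\kappa-B\Delta^{p/2}\big)d_n\Big).$$

*By Lemma 3, the ECCs in part 2 can be chosen so that $P_e=e^{-\Omega(n)}$. The secrecy capacity is $C_s$.*

*Proof.* See Appendix E.

The constant has a simple interpretation. A fluctuation of power $t$ along the top eigenvector of $K_n$ has probability about $e^{-td_n}$. To first order it multiplies Eve's signal to noise ratio by $1+t$, which raises her capacity by $\kappa t$. The margin $\Delta$ is used up at $t=\Delta/\kappa$. Part 1 shows that power allocation, artificial noise and interleaving cannot improve this first-order value.

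## VI. Future Work

Theorem 3 does not determine the exponent at a fixed distance from capacity. A large shift of Eve's fading destroys the approximate degradedness on which our sharp converse rests, so a different argument seems necessary there. With partial CSIT, we have matched the lower bound only at rates available to a scheme that ignores the CSIT. It would be useful to extend Theorem 2 to the multiplexed codes of [1].

## VII. Conclusion

On the Rayleigh fading wiretap channels studied here, the exponent of the best possible advantage has order $n/\lambda_n$. The hashing scheme of [1] attains this order with any reliable ECC, at rates below $R_{\mathcal C}-C_E$. Its exponential guarantee extends to bounded Doppler spectra, and no code without knowledge of Eve's gains extends it further. Under Clarke fading the exponent has order $\sqrt n$, and in the setting of Theorem 3 the scheme also attains the optimal leading constant near capacity.

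## Appendix A. Diversity and Hashing: Proofs of Lemmas 1 and 2

### Proof of Lemma 1

For $y\in\mathbb C^n$, put $\hat y(\theta)=\sum_j\bar y_je^{\mathrm ij\theta}$, so that $y^*K_ny=\int|\hat y|^2d\mu$.

For the upper bound we use Gallagher's large sieve argument [19]. Let $\|y\|_2=1$ and divide the circle into $7n$ equal arcs. Each has mass at most $\beta_n$. On each arc $I$,
$$\sup_I|\hat y|^2\le\frac1{|I|}\int_I|\hat y|^2d\theta+2\int_I|\hat y|\,|\hat y'|\,d\theta .$$
Sum over the arcs and apply Cauchy–Schwarz, using $\int|\hat y|^2d\theta=2\pi$ and $\int|\hat y'|^2d\theta\le2\pi n^2$. This gives $\lambda_n\le(7+4\pi)n\beta_n\le20n\beta_n$.

Next take an arc $I$ of length $1/n$ and mass $\beta_n$, and set
$$v_j=\beta_n^{-1}\int_Ie^{\mathrm ij\theta}\mu(d\theta).$$
On $I$, the phase $j\theta$ is within $\frac12$ of its value at the midpoint. Hence $|v_j|^2\ge\cos^2\frac12\ge\frac34$. By Cauchy–Schwarz, for every $y$,
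$$|y^*v|^2=\beta_n^{-2}\Big|\int_I\hat y\,d\mu\Big|^2\le\beta_n^{-1}y^*K_ny.$$
Thus $vv^*\preceq\beta_n^{-1}K_n\preceq20d_nK_n$. Comparing largest eigenvalues in the first inequality gives $\frac34n\le\lambda_n/\beta_n$. ∎

### Proof of Lemma 2

Let $\tilde\omega=\omega\,\mathbf 1\{\omega\le e^\zeta q\}$ and $\bar\omega(o)=2^{-l}\sum_{m'}\tilde\omega(o|m')$. Fix $m$, and let $m'_\varrho$ be the pseudo-message produced by $\varrho$.

For $\varrho\ne\varrho'$, the map $(s_1,s_2)\mapsto(m'_\varrho,m'_{\varrho'})$ is a bijection onto the ordered pairs of distinct field elements. As functions of the seed, the variables $\tilde\omega(o|m'_\varrho)$ therefore have mean $\bar\omega(o)$ and nonpositive pairwise covariances. Their second moments are at most $e^\zeta q(o)\bar\omega(o)$. Hence
$$\mathbb E_S\int\Big|2^{-b}\sum_\varrho\tilde\omega(o|m'_\varrho)-\bar\omega(o)\Big|\le\sqrt{e^\zeta2^{-b}}\int\sqrt{q\bar\omega}\le e^{(\zeta-n\xi)/2}.$$
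Replacing $\tilde\omega$ by $\omega$ in both terms adds at most $2\epsilon$. Each $P_{O|m}$ is thus within total variation distance $\epsilon+\frac12e^{(\zeta-n\xi)/2}$ of one fixed distribution. The triangle inequality finishes the proof. ∎

## Appendix B. The Lower Bound: Proof of Theorem 1

We begin with the usual Cameron–Martin estimate.

**Lemma B1.** *Suppose $vv^*\preceq DK_n$. For every measurable $f:\mathbb C^n\to[0,1]$ and every $s>1$,*
$$\mathbb Ef(H^n)\ge\big(\mathbb Ef(H^n+v)\big)^{s/(s-1)}e^{-sD}.$$

*Proof.* The hypothesis says that $|v^*x|\le\sqrt D\,\|K_n^{1/2}x\|_2$ for all $x$. Hence $v=K_n^{1/2}y$ for some $y$ with $\|y\|_2^2\le D$. Write $H^n=K_n^{1/2}\Xi$. The likelihood ratio of $\Xi+y$ with respect to $\Xi$ is $\exp(2\operatorname{Re}y^*\Xi-\|y\|_2^2)$, and its $s$-th moment is $\exp(s(s-1)\|y\|_2^2)$. Since $0\le f\le1$, Hölder's inequality gives
$$\mathbb Ef(H^n+v)\le(\mathbb Ef(H^n))^{(s-1)/s}e^{(s-1)D}.\qquad∎$$

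Now fix a code and let $M$ be uniform. Conditioned on the gains $(g,h)$, let $e(g,h)$ be Bob's average error probability, and define
$$\ell(g,h)=\min\Big\{\tfrac1kI(M\wedge Z^n,S),\ \mathrm{TV}(P_{MZ^nS},P_MP_{Z^nS})\Big\}\in[0,1].$$
Since $M$ is independent of the gains,
$$\mathbb Ee(G^n,H^n)\le P_e,\qquad\mathbb E\ell(G^n,H^n)\le\min\{\mathsf A,\ I(M\wedge O)/k\}.\tag{1}$$

For fixed gains we have
$$k(1-e)-\ln2\le I(M\wedge Y^n,S)\le I(M\wedge Z^n,S)+\Sigma\le k\ell+\ln2+\Sigma.$$
The three steps are Fano's inequality, Fact 3 and Fact 2. Therefore, for every $(g,h)$,
$$e(g,h)+\ell(g,h)\ge1-\frac{2\ln2+\Sigma(g,h)}k.\tag{2}$$
When there is CSIT, the powers $P_j$ in $\Sigma$ may depend on the gains.

### Proof of Theorem 1

Whatever the powers are,
$$\Sigma(g,h)\le\sum_j\ln\big(1+|g_j|^2/|h_j|^2\big)\le\sum_j|g_j|/|h_j|.$$
For $w\ne0$, the density of $W+w$ is at most $\pi^{-1}e^{-|w|^2/4}$ on the disc of radius $|w|/2$ about the origin. Splitting the expectation at that disc gives
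$$\mathbb E|W+w|^{-1}\le2/|w|+|w|e^{-|w|^2/4}\le4/|w|.$$

Multiply the vector of Lemma 1 by $\sqrt{4/3}\cdot16\sqrt\Gamma/R$. The resulting vector $v$ satisfies
$$|v_j|\ge16\sqrt\Gamma/R,\qquad vv^*\preceq DK_n,\qquad D=2^{13}\,\Gamma R^{-2}d_n.$$
Since $G$ and $H$ are independent, $\mathbb E\Sigma(G^n,H^n+v)\le nR/4\le k/4$. As $k\ge6$, inequality (2) yields
$$\mathbb E\big[(e+\ell)(G^n,H^n+v)\big]\ge\tfrac12.$$

For part 1, $e$ does not depend on $h$, so its expectation is still at most $\frac14$. Take $f(h)=\mathbb E\ell(G^n,h)$. For part 2, take $f(h)=\min\{1,\mathbb E(e+\ell)(G^n,h)\}$, which is at least half of $\mathbb E(e+\ell)(G^n,h)$.

In both cases $\mathbb Ef(H^n+v)\ge\frac14$. Lemma B1 with $s=2$ gives $\mathbb Ef(H^n)\ge\varepsilon_n$, and (1) completes the proof. ∎

## Appendix C. The Upper Bound: Proof of Theorem 2

We prove a concentration estimate that allows a deterministic shift of the fading, because Theorem 3 will need it. Define
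$$F(\gamma,v)=\mathbb E\ln(1+\gamma|W+v|^2),\qquad\nu=\partial_\gamma F(P,0)<1/P,$$
$$\phi(v)=\max_{\gamma\ge0}\big[F(\gamma,v)-\nu(\gamma-P)\big].$$
The derivative
$$\partial_\gamma F(\gamma,v)=\mathbb E\frac{|W+v|^2}{1+\gamma|W+v|^2}$$
is strictly decreasing in $\gamma$. It is at least $\nu$ at $\gamma=P$, by stochastic domination, and less than $\nu$ at $\gamma=1/\nu$. The maximizer $\gamma(v)$ is therefore unique and continuous in $v$. It lies in $[P,1/\nu]$ and satisfies $\partial_\gamma F(\gamma(v),v)=\nu$. In particular, $\phi(0)=C_E$.

Let $\omega(z|x,h)$ be the density of Eve's output given the input and her gains.

**Lemma C1.** *For $P,\delta>0$ there are $c,\sigma_0>0$ with the following property. Let $H'$ be a circularly symmetric Gaussian vector with covariance $\preceq\Lambda I_n$, where $\Lambda\ge1$, and with $1-\sigma_0^2\le\mathbb E|H_j'|^2\le1$. Let Eve's gains be $H^n=H'+v$ for a fixed $v\in\mathbb C^n$. There is a conditional density $q_v(z|h)$, measurable in $v$, such that every input $x$ with $\|x\|_2^2\le nP$ satisfies*
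$$\mathbb P\Big[\ln\frac{\omega(Z^n|x,H^n)}{q_v(Z^n|H^n)}>\sum_j\phi(v_j)+n\delta\Big]\le2e^{-cn/\Lambda}.$$

*Proof.* **The reference density.** Let $\pi_\gamma(\cdot|h)$ be the density of $\mathcal{CN}(0,1+\gamma|h|^2)$, and write $\chi=(1+\gamma|h|^2)^{-1}$. For one symbol $Z=hx+U$, direct expansion gives
$$\ln\frac{\omega(Z|x,h)}{\pi_\gamma(Z|h)}=\Psi_\gamma(x,h)+Q,$$
where
$$\Psi_\gamma(x,h)=\ln(1+\gamma|h|^2)+\frac{(|x|^2-\gamma)|h|^2}{1+\gamma|h|^2},\qquad Q=(1-\chi)(1-|U|^2)+2\chi\operatorname{Re}(\overline{hx}\,U).$$

Choose $T\ge1/\nu$ so large that $\eta=P/T$ satisfies
$$-\ln(1-\eta)+2\eta\ln(1/\eta)+\eta\le\delta/4.$$
Define
$$q_v(z|h)=\prod_j\big[(1-\eta)\pi_{\gamma(v_j)}(z_j|h_j)+\eta\,\pi_T(z_j|h_j)\big].$$

Let $J=\{j:|x_j|^2>T\}$, so that $|J|\le\eta n$. Bound the $j$-th factor below by its second term if $j\in J$, and by its first term otherwise. For $j\in J$, also use
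$$\Psi_T(x_j,h)\le\ln(1+P|h|^2)+\ln(1/\eta)+|x_j|^2/T.$$
The choice of $T$ then gives
$$\ln\frac{\omega(Z^n|x,H^n)}{q_v(Z^n|H^n)}\le\sum_jf_j(H_j)+\sum_jQ_j+\frac{n\delta}4.\tag{3}$$
Here $f_j(h)=\ln(1+P|h|^2)$ for $j\in J$, and $f_j(h)=\Psi_{\gamma(v_j)}(x_j,h)$ for $j\notin J$. The term $Q_j$ is formed with $\gamma=T$ or $\gamma=\gamma(v_j)$, respectively.

**The noise.** For $s\ge0$, a Gaussian integral gives
$$\mathbb E_Ue^{sQ}=\frac{e^{s(1-\chi)}}{1+s(1-\chi)}\exp\Big(\frac{s^2\chi^2|hx|^2}{1+s(1-\chi)}\Big)\le\exp\Big(\frac{s^2}2+\frac{s^2|x|^2}{4P}\Big).$$
The inequality uses $y-\ln(1+y)\le y^2/2$ for $y\ge0$, together with $\chi^2|h|^2\le1/(4\gamma)\le1/(4P)$. Given the gains, the $Q_j$ are independent, so $\mathbb E\exp(s\sum_jQ_j)\le e^{ns^2}$. Hence
$$\mathbb P\Big[\sum_jQ_j>n\delta/4\Big]\le e^{-n\delta^2/64}.\tag{4}$$

**The fading.** For every $j$,
$$\mathbb Ef_j(W+v_j)\le\phi(v_j)+\nu(|x_j|^2-P).$$
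For $j\notin J$ this is an equality, because $\partial_\gamma F(\gamma(v_j),v_j)=\nu$. For $j\in J$ it follows from $F(P,v_j)\le\phi(v_j)$ and $|x_j|^2>P$.

Each $f_j$ is $L$-Lipschitz with $L=\sqrt T+T/\sqrt P$. Put $\sigma_0=\delta/(4L)$. Adding an independent Gaussian of variance at most $\sigma_0^2$ to $H'_j$ gives it the law of $W$. By the power constraint,
$$\mathbb E\sum_jf_j(H_j)\le\sum_j\phi(v_j)+n\delta/4.$$
Write $H'$ as the square root of its covariance applied to $\Xi$. Then $\sum_jf_j(H_j)$ is an $L\sqrt{n\Lambda}$-Lipschitz function of $\Xi$. By Fact 1, it exceeds its mean by $n\delta/4$ with probability at most $\exp(-n\delta^2/(16L^2\Lambda))$. Together with (3) and (4), this proves the lemma. ∎

### Proof of Theorem 2

Apply Lemma C1 with $v=0$, $\Lambda=\lambda_n$ and $\delta=\Delta/2$. Take densities with respect to the product of Lebesgue measure and the law of $(G^n,H^n)$. Lemma 2 then applies with $\zeta=n(C_E+\Delta/2)$ and $\epsilon=2e^{-cd_n}$, giving
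$$\mathsf A\le4e^{-cd_n}+e^{-n\Delta/4}.$$
Decrease $c$ so that $c\le\min\{1,\Delta/4\}$. Since $d_n\le n$, we obtain $\mathsf A\le5e^{-cd_n}$. If this bound is at most one, Fact 2 gives the bound on $\mathsf L$. Otherwise it follows from $\mathsf L\le k$. ∎

## Appendix D. Reliability: Proof of Lemma 3

Let $\mu$ have density $f$ with respect to $d\theta/2\pi$. For $\Lambda\ge1$ we may realize the fading as
$$H=H'+V,\tag{5}$$
where $H'$ and $V$ are independent stationary circularly symmetric Gaussian processes with spectral densities $\min\{f,\Lambda\}$ and $(f-\Lambda)^+$. On $n$ coordinates, the covariance of $H'$ is $\preceq\Lambda I_n$ and that of $V$ is $\preceq K_n$. The variance $\sigma^2=\mathbb E|V_j|^2$ tends to zero as $\Lambda\to\infty$.

We use Feinstein's lemma with an input constraint [20, Chapter 20]. It states that for every input law, set $\mathcal F$ and threshold $\zeta$, there is a code with $2^l$ codewords in $\mathcal F$ whose maximum error probability is at most
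$$\big(\mathbb P[\imath\le\zeta]+2^le^{-\zeta}\big)\big/\mathbb P[X^n\in\mathcal F],$$
where $\imath$ is the information density.

Take i.i.d. $\mathcal{CN}(0,P)$ inputs and $\mathcal F=\{x:\|x\|_2^2\le nP\}$. The denominator tends to $\frac12$. For the output $(Y^n,G^n)$,
$$\imath=\sum_j\ln(1+P|G_j|^2)+\sum_j\frac{|Y_j|^2}{1+P|G_j|^2}-\sum_j|N_j|^2.$$
Each of the last two sums consists of $n$ independent unit exponentials. For fixed $\delta>0$, their difference is below $-n\delta$ with probability $e^{-\Omega(n)}$.

Decompose $G/\alpha$ as in (5) and condition on $V$. By stochastic domination, the first sum has conditional mean at least $nF(\alpha^2P(1-\sigma^2),0)$. This exceeds $n(C_T-\delta)$ for a large fixed $\Lambda$. The sum is $\alpha\sqrt{Pn\Lambda}$-Lipschitz in the standard Gaussian vector that generates $H'$. Fact 1 now gives
$$\mathbb P[\imath\le n(C_T-3\delta)]=e^{-\Omega(n)}.$$
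Choose $\delta=(C_T-R_{\mathcal C})/4$, $\zeta=n(C_T-3\delta)$ and $l=\lceil nR_{\mathcal C}/\ln2\rceil$. ∎

## Appendix E. The Leading Constant: Proof of Theorem 3

We need two lemmas. The first shows that adapting the power to a small shift has only a higher-order effect. Define
$$\Phi(\gamma,v)=\mathbb E\left[\ln\frac{1+\gamma\alpha^2|W|^2}{1+\gamma|W+v|^2}\right]^+.$$

**Lemma E1.** *For $2<p\le4$ there are $C,\nu_s>0$ such that, for all $v\in\mathbb C$ and $\gamma\ge0$,*
$$\phi(v)\le C_E+\kappa|v|^2+C|v|^p,\tag{6}$$
$$\Phi(\gamma,v)\le C_s+\nu_s(\gamma-P)-\kappa|v|^2+C|v|^p.\tag{7}$$

*Proof.* The constants $c,C>0$ may change from line to line.

**A Taylor expansion.** Let $\gamma$ range over a bounded interval. The derivatives of $h\mapsto\ln(1+\gamma|h|^2)$ of orders one to four are then uniformly bounded. Also, $F(\gamma,\cdot)$ is rotation invariant. Hence
$$F(\gamma,v)=F(\gamma,0)+\kappa(\gamma)|v|^2+O(|v|^4),$$
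where $\kappa(\gamma)$ is one quarter of the Laplacian at zero. Computing it and integrating by parts gives
$$\kappa(\gamma)=\int_0^\infty\frac{\gamma e^{-x}}{(1+\gamma x)^2}\,dx=\int_0^\infty\frac{\gamma x\,e^{-x}}{1+\gamma x}\,dx.$$
Thus $\kappa(P)=\kappa<1$ and $0\le\kappa'(\gamma)\le1$. It follows that
$$\big|F(\gamma,v)-F(\gamma,0)-\kappa|v|^2\big|\le|\gamma-P|\,|v|^2+C|v|^4.\tag{8}$$
We will absorb the cross term by
$$|\gamma-P|\,|v|^2\le c(\gamma-P)^2+|v|^4/(4c).\tag{9}$$

**Proof of (6).** On $[P,1/\nu]$, the second derivative of $F(\cdot,0)$ is negative and bounded away from zero. So on this interval,
$$F(\gamma,0)-\nu(\gamma-P)\le C_E-c(\gamma-P)^2.$$
With (8) and (9), this proves (6) for $|v|\le1$. For $|v|>1$, use
$$\phi(v)\le F(1/\nu,v)\le(1+|v|^2)/\nu\le2|v|^p/\nu.$$

**Proof of (7).** Let $\Phi_0(\gamma)=\Phi(\gamma,0)=F(\alpha^2\gamma,0)-F(\gamma,0)$. Since $x/(1+\gamma x)$ is strictly increasing in $x$, differentiation gives $\Phi_0'>0$ and $\Phi_0''<0$ on $[0,\infty)$. Put $\nu_s=\Phi_0'(P)$.

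The density of $W+v$ is at most $1/\pi$. Hence, for all $\gamma$ and $v$,
$$\Phi(\gamma,v)\le\mathbb E\ln^+(\alpha^2|W|^2)+\mathbb E\ln^+|W+v|^{-2}\le\alpha^2+1.$$
This proves (7) for $|v|>1$ if $C$ is large. It also proves (7) for $|v|\le1$ and $\gamma\ge\gamma_0:=P+(\alpha^2+2)/\nu_s$.

It remains to treat $|v|\le1$ and $\gamma\le\gamma_0$. The logarithm defining $\Phi$ can be negative only if $|W|<|v|/(\alpha-1)$. This event has probability at most $|v|^2/(\alpha-1)^2$. On it, the negative part of the logarithm is at most $\gamma_0|W+v|^2\le C|v|^2$. Therefore
$$\Phi(\gamma,v)\le F(\alpha^2\gamma,0)-F(\gamma,v)+C|v|^4.$$
On $[0,\gamma_0]$ we have $\Phi_0(\gamma)\le C_s+\nu_s(\gamma-P)-c(\gamma-P)^2$. Applying (8) and (9) gives (7). ∎

The second lemma controls the remainder terms $|v_j|^p$ over a block.

**Lemma E2.** *Let $\mu$ be a power-law spectrum of order $a$, and let $2<p<2/a$. Then $d_n=\Theta(n^a)$. There is also a constant $B_p$ such that $vv^*\preceq DK_n$ implies*
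$$\langle v\rangle_2^2\le D/d_n,\qquad\langle v\rangle_p^2\le B_pD/d_n.$$

*Proof.* We have $\lambda_n\le\sum_{|j|<n}|r_j|=O(n^{1-a})$, so $d_n=\Theta(n^a)$. The first inequality is $\|v\|_2^2\le D\lambda_n$.

For the second, let $p'$ be conjugate to $p$. Hölder's inequality and Young's convolution inequality give
$$|y^*v|^2\le D\,y^*K_ny\le D\Big(\sum_{|j|<n}|r_j|^{p/2}\Big)^{2/p}\|y\|_{p'}^2.$$
Since $ap/2<1$, the factor involving $r$ is $O(n^{2/p-a})$. By duality, $\langle v\rangle_p^2=O(Dn^{-a})=O(D/d_n)$. ∎

### Proof of Theorem 3, part 1

Let $u$ be a unit eigenvector of $K_n$ for $\lambda_n$, and put $v=\sqrt{nt}\,u$. Then $vv^*\preceq td_nK_n$ and $\langle v\rangle_2^2=t$. Lemma E2 gives $\langle v\rangle_p^2\le B_pt$.

With No-CSIT, the powers $P_j$ are constants with sum at most $nP$. Moreover, $e$ depends only on $g$, and $\ell$ depends only on $h$. Since (2) holds for every pair of gains, we may average it over any coupling. We choose
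$$g=\alpha H^n,\qquad h=H^n+v.$$
The first vector has the law of Bob's fading, so $\mathbb Ee\le P_e$. By (7),
$$\frac1n\mathbb E\Sigma=\frac1n\sum_j\Phi(P_j,v_j)\le R':=C_s-\kappa t+C(B_pt)^{p/2}.$$

Take $t=\Delta/\kappa+B'\Delta^{p/2}$, where $\kappa B'>C(2B_p/\kappa)^{p/2}$. For small $\Delta$ we have $t\le2\Delta/\kappa$, and hence $0\le R'<R$. Inequality (2) gives
$$\mathbb E\ell(H^n+v)\ge1-R'/R-o(1),$$
which is at least some $c_1>0$ for all large $n$.

By (1) and Lemma B1 with $s=1+\Delta$,
$$\min\{\mathsf A,\mathsf L/k\}\ge c_1^{(1+\Delta)/\Delta}\,e^{-(1+\Delta)td_n}.$$
Here $(1+\Delta)t=\Delta/\kappa+O(\Delta^{p/2})$. Since $d_n\to\infty$, enlarging $B$ absorbs the prefactor. This proves part 1.

The same computation with $v=0$ shows that the advantage of reliable codes stays bounded away from zero at every rate above $C_s$. Together with part 2 and Lemma 3, this identifies $C_s$ as the secrecy capacity.

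### Proof of Theorem 3, part 2

For large $n$ we have $\xi\ge C_E+\Delta-2\Delta^2$. Put $t=\Delta/\kappa-B''\Delta^{p/2}$. Since $2<p<4$, we can fix $B''$ so that, for all small $\Delta$,
$$t>0,\qquad\kappa t+C(B_pt)^{p/2}<\Delta-4\Delta^2.\tag{10}$$

Decompose Eve's fading as in (5) and reveal $V^n$ to her. This can only increase $\mathsf A$. Write $V^n=K_V^{1/2}\Xi$. For a unit vector $y$, the vector $v=K_V^{1/2}y$ satisfies $vv^*\preceq K_V\preceq K_n$. By Lemma E2, $\langle V^n\rangle_2$ and $\langle V^n\rangle_p$ are Lipschitz in $\Xi$, with constants $d_n^{-1/2}$ and $(B_p/d_n)^{1/2}$. Their means are at most $\sigma$ and $(\mathbb E|V_1|^4)^{1/4}\le2\sigma$, respectively.

By Fact 1, with probability at least $1-2e^{-td_n}$,
$$\langle V^n\rangle_2\le\sigma+\sqrt t,\qquad\langle V^n\rangle_p\le2\sigma+\sqrt{B_pt}.$$
On this event, (6) gives
$$\frac1n\sum_j\phi(V_j)\le C_E+\kappa(\sigma+\sqrt t)^2+C\big(2\sigma+\sqrt{B_pt}\big)^p.$$

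Take $c$ and $\sigma_0$ from Lemma C1 with $\delta=\Delta^2$. By (10), we can fix $\Lambda$ so large that $\sigma\le\sigma_0$ and the last expression is at most $C_E+\Delta-4\Delta^2$. This choice does not depend on $n$.

Apply Lemma C1 conditionally on $V^n$. Take densities with respect to the product of Lebesgue measure and the law of $(G^n,H^n,V^n)$. The hypothesis of Lemma 2 then holds with
$$q=q_{V^n},\qquad\zeta=n(C_E+\Delta-3\Delta^2),\qquad\epsilon=2e^{-td_n}+2e^{-cn/\Lambda}.$$
Since $d_n=o(n)$, for all large $n$,
$$\mathsf A\le4e^{-td_n}+4e^{-cn/\Lambda}+e^{-n\Delta^2/2}\le5e^{-td_n}.$$
Fact 2 gives $\mathsf L=O(n)e^{-td_n}$. Because $d_n=\Theta(n^a)$, any $B>B''$ absorbs these prefactors. ∎
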